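# Accelerated Stochastic Subgradient Methods under Local Growth: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the main theorem of Xu, Lin and Yang (2017). The theorem concerns convex problems with bounded stochastic subgradients whose objective satisfies a growth condition with exponent $\theta\in(0,1]$ on its $\epsilon$-sublevel set only. It states that the shrinking-ball method ASSG-c, tuned to the growth parameters, finds a $2\epsilon$-optimal solution with high probability in $\widetilde O(1/\epsilon^{2(1-\theta)})$ iterations. We observe that, as long as no stage has failed, the current ball contains an exact minimizer. This removes the projection onto the sublevel set, the error bound for that projection, and the case analysis. Under the same hypotheses we obtain accuracy $\epsilon$ instead of $2\epsilon$, and the constant 288 instead of 1728. The same two elementary lemmas also cover the regularized variant ASSG-r.

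## 1. Introduction

We consider the problem

$$\min_{w\in\mathcal K}\ F(w):=\mathrm E_\xi[f(w;\xi)], \tag{1}$$

where $\mathcal K\subseteq\mathbb R^d$ is closed and convex, each $f(\cdot\,;\xi)$ is convex, and $F$ is finite on $\mathcal K$. With bounded stochastic subgradients, the plain stochastic subgradient method needs on the order of $1/\epsilon^2$ iterations in the worst case. Xu, Lin and Yang (2017, Theorem 1) lowered this to $\widetilde O(1/\epsilon^{2(1-\theta)})$ under a local growth condition with known parameters. Their method, ASSG-c, runs in stages and confines each stage to a ball half as large as the previous one.

Since growth is assumed only on the $\epsilon$-sublevel set, their proof compares each stage with the projection of its starting point onto that set. This choice requires three arguments:

- an optimality argument showing that the projection of an outside point has gap exactly $\epsilon$;
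- a bound on the distance to the projection, imported from Yang and Lin (2018), where it is proved with Lagrange multipliers;
- an induction that carries an additive error $\epsilon$ and treats starting points inside and outside the sublevel set separately.

We replace all three with one use of the triangle inequality (Lemma 1). The reason is that every stage starts from a gap *bound* of at least $\epsilon$, however small the actual gap may be. Convexity converts such a bound into a bound on the distance to the optimal set, and the prescribed radius already covers that distance. We can therefore compare with a minimizer throughout. What remains is a telescoping sum and Markov's inequality.

For the regularized variant ASSG-r (their Theorem 2), our argument also dispenses with the minimizer of the regularized subproblem and with the Freedman-type inequality of Kakade and Tewari (2008).

## 2. Related Work

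The closest work is Xu, Lin and Yang (2017; journal version 2019). The algorithms and the rates are theirs, and theirs is the only earlier proof of the theorem that we know.

Halving the gap while keeping a minimizer inside a shrinking ball is the argument of Hazan and Kale (2011) for strongly convex objectives. Related schemes are due to Ghadimi and Lan (2013) and Juditsky and Nesterov (2014). Liu et al. (2018) use shrinking balls under an error bound on the whole domain. Elhishi, Roux and d'Aspremont (2026) analyze restarts in expectation under a global Kurdyka–Łojasiewicz inequality. Our contribution is to show that the direct argument of Hazan and Kale works under local growth, with the radii of ASSG-c unchanged.

The tools are classical. Extending a convex error bound along a segment appears in Facchinei and Pang (2003) and Bolte et al. (2017, Section 2.4). Xu, Lin and Yang use a similar segment for another purpose in Lemma 6 of their supplement. Our Lemma 2 is the exponential-moment argument of Hoeffding (1963) and Azuma (1967), with the proof of Hoeffding's lemma given by Boucheron, Lugosi and Massart (2013). In Section 4.2, the noise term is absorbed by squared distances already present in the analysis. Versions of this idea appear in Harvey et al. (2019), Liu et al. (2023) and Ye (2026).

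## 3. Preliminaries

Let $\mathcal K_*$ and $F_*$ be the optimal set and optimal value of (1), and put

$$\Delta(w)=F(w)-F_*,\qquad \mathcal S_\epsilon=\{w\in\mathcal K:\Delta(w)\le\epsilon\}.$$

Norms are Euclidean, $\Pi$ denotes projection, and $\mathcal B(w,D)$ is the closed ball with center $w$ and radius $D$. We write $\partial f(w;\xi)$ for a measurable choice of subgradient. All samples of $\xi$ are independent.

**Assumption 1.**

(a) We are given $w_0\in\mathcal K$ and $\epsilon_0$ with $\Delta(w_0)\le\epsilon_0$.

(b) The set $\mathcal K_*$ is nonempty.

(c) For some $G>0$, we have $\|\partial f(w;\xi)\|\le G$ for all $w\in\mathcal K$ and all $\xi$.

**Remark.** The original assumption also asks that $\mathcal K_*$ be compact, which we do not need. Taking expectations in the subgradient inequality gives

$$F(w)-F(v)\le \mathrm E_\xi[\partial f(w;\xi)]^\top(w-v)\qquad(w,v\in\mathcal K). \tag{2}$$

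Thus $F$ is $G$-Lipschitz on $\mathcal K$, the convex set $\mathcal K_*$ is closed, and each $w$ has a nearest minimizer $w^*$.

We fix a target accuracy $0<\epsilon<\epsilon_0$. For larger $\epsilon$, the point $w_0$ is already a solution.

**Definition 1.** The *local growth condition* (LGC) with constants $c>0$ and $\theta\in(0,1]$ is

$$\|w-w^*\|\le c\,\Delta(w)^\theta\qquad\text{for all }w\in\mathcal S_\epsilon. \tag{3}$$

The LGC enters the analysis only through the next lemma.

**Lemma 1.** *Under Assumption 1 and the LGC, if $w\in\mathcal K$ and $a\ge\max\{\Delta(w),\epsilon\}$, then $\|w-w^*\|\le ca/\epsilon^{1-\theta}$.*

*Proof.* By convexity, $z=w^*+\frac\epsilon a(w-w^*)$ lies in $\mathcal S_\epsilon$. Hence

$$\|w-w^*\|\le\|w-z^*\|\le\|w-z\|+\|z-z^*\|\le\Big(1-\frac\epsilon a\Big)\|w-w^*\|+c\epsilon^\theta .$$

Rearranging gives the claim. ∎

## 4. Main Results and Analysis

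### 4.1. The Constrained Variant (ASSG-c)

We first recall the method of Xu, Lin and Yang.

> **Algorithm 1 (ASSG-c).** Input: $w_0,\epsilon_0,D_1,K,t$.
>
> For $k=1,\dots,K$:
>
> 1. Set $\eta_k=2^{1-k}\epsilon_0/(3G^2)$, $D_k=2^{1-k}D_1$ and $x_1=w_{k-1}$.
> 2. For $\tau=1,\dots,t$, draw a fresh sample $\xi_\tau$, and set $g_\tau=\partial f(x_\tau;\xi_\tau)$ and $x_{\tau+1}=\Pi_{\mathcal K\cap\mathcal B(x_1,D_k)}[x_\tau-\eta_kg_\tau]$.
> 3. Set $w_k=\frac1t\sum_{\tau=1}^t x_\tau$.
>
> Output: $w_K$.

**Theorem 1.** *Under Assumption 1 and the LGC, fix $\delta\in(0,1)$ and run ASSG-c with*

$$K=\Big\lceil\log_2\frac{\epsilon_0}{\epsilon}\Big\rceil,\qquad D_1\ge\frac{c\epsilon_0}{\epsilon^{1-\theta}},\qquad t\ge\max\Big\{9,\ 288\log\frac K\delta\Big\}\frac{G^2D_1^2}{\epsilon_0^2}.$$

*Then $F(w_K)-F_*\le\epsilon$ with probability at least $1-\delta$.*

**Remark.** Theorem 1 of Xu, Lin and Yang has the same $K$ and $D_1$, has 1728 in place of 288, and concludes with $2\epsilon$. It therefore follows from the statement above. For the least admissible $t$ (with either constant) and $D_1=O(c\epsilon_0/\epsilon^{1-\theta})$, the number of iterations is

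$$Kt=O\left(\frac{c^2G^2\,\lceil\log_2(\epsilon_0/\epsilon)\rceil\,\log(2K/\delta)}{\epsilon^{2(1-\theta)}}\right). \tag{4}$$

Here we set aside the trivial case $\mathcal S_\epsilon=\mathcal K$, which needs no iterations. In every other case, Lemma 1 with $a=\Delta(w)>\epsilon$ and the Lipschitz bound give $cG/\epsilon^{1-\theta}\ge1$, so rounding $t$ up is harmless.

The original statement writes $\log(1/\delta)$ in (4), suppressing the $\log K$ contained in its own choice of $t$. The two forms have the same order when $\delta\le1/(2K)$. The Appendix shows that the $\log K$ cannot be dropped in general.

The proof needs one probabilistic fact, which holds for any update rule.

**Lemma 2.** *Under Assumption 1, fix $u\in\mathcal K_*$ and $s,L>0$. For $\tau=1,\dots,t$, let $x_\tau\in\mathcal K$ be determined by $\xi_1,\dots,\xi_{\tau-1}$, and put*

$$Y_\tau=\partial f(x_\tau;\xi_\tau)^\top(x_\tau-u),\qquad r_\tau=\|x_\tau-u\|^2 .$$

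*Then, with probability at least $1-e^{-L}$,*

$$\Delta\Big(\frac1t\sum_{\tau=1}^t x_\tau\Big)\le\frac1t\sum_{\tau=1}^t\Big(Y_\tau+\frac{sG^2}{2}r_\tau\Big)+\frac{L}{st}.$$

*Proof.* Condition on $\xi_1,\dots,\xi_{\tau-1}$ and let $\psi(\lambda)=\log\mathrm E\,e^{-\lambda Y_\tau}$. Then $\psi(0)=0$, and $\psi'(0)\le-\Delta(x_\tau)$ by (2). Also, $\psi''(\lambda)$ is the variance of $Y_\tau$ under the law reweighted by $e^{-\lambda Y_\tau}$, so it is at most $\sup Y_\tau^2\le G^2r_\tau$. By Taylor's theorem,

$$\exp\Big(s\Delta(x_\tau)-sY_\tau-\tfrac12s^2G^2r_\tau\Big)$$

has conditional mean at most 1. The product of these $t$ factors therefore has mean at most 1. By Markov's inequality, it is at most $e^L$ with probability at least $1-e^{-L}$. Take logarithms, divide by $st$, and use the convexity of $\Delta$. ∎

*Proof of Theorem 1.* Put $\epsilon_k=\epsilon_0/2^k$, $L=\log(K/\delta)$ and $\kappa=GD_1/\epsilon_0$. Note that $\epsilon_K\le\epsilon<\epsilon_{K-1}$. If $\Delta(w_K)>\epsilon$, there is a first stage $k\ge1$ with $\Delta(w_k)>\epsilon_k$. By a union bound, it suffices to prove the following for each $k\le K$:

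$(*)$ *Given any history of the earlier stages with $\Delta(w_{k-1})\le a:=\epsilon_{k-1}$, we have $\Delta(w_k)\le a/2$ with probability at least $1-e^{-L}$.*

In this stage, $\eta_k=a/(3G^2)$ and $GD_k=\kappa a$. Take $u=w_{k-1}^*$. Since $a>\epsilon$, Lemma 1 gives $\|x_1-u\|\le ca/\epsilon^{1-\theta}\le D_k$. So $u$ belongs to the set onto which the stage projects, and therefore

$$r_\tau\le4D_k^2,\qquad r_{\tau+1}\le\|x_\tau-\eta_kg_\tau-u\|^2\le r_\tau-2\eta_kY_\tau+\eta_k^2G^2 .$$

Summing over $\tau$, and using $r_1\le D_k^2$ and $t\ge9\kappa^2$, we get

$$\frac1t\sum_{\tau=1}^tY_\tau\le\frac{D_k^2}{2\eta_kt}+\frac{\eta_kG^2}{2}=\frac{3\kappa^2a}{2t}+\frac a6\le\frac a3 .$$

Now apply Lemma 2 with $s=1/(24\kappa^2a)$. Since $t\ge288\kappa^2L$, with probability at least $1-e^{-L}$,

$$\Delta(w_k)\le\frac a3+2s\kappa^2a^2+\frac{L}{st}\le\frac a3+\frac a{12}+\frac a{12}=\frac a2 .\qquad ∎$$

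### 4.2. The Regularized Variant (ASSG-r)

The proof of the main theorem is complete. We now apply the same lemmas to ASSG-r, which uses a quadratic penalty instead of a ball. It is Algorithm 1 with $\beta_k=2^{1-k}\beta_1$ and the update

$$x_{\tau+1}=\Pi_{\mathcal K}\Big[x_\tau-\frac{2\beta_k}{\tau}v_\tau\Big],\qquad v_\tau=g_\tau+\frac{x_\tau-x_1}{\beta_k}. \tag{5}$$

**Theorem 2.** *Under Assumption 1 and the LGC, fix $\delta\in(0,1)$ and run ASSG-r with*

$$K=\Big\lceil\log_2\frac{\epsilon_0}{\epsilon}\Big\rceil,\qquad\beta_1\ge\frac{2c^2\epsilon_0}{\epsilon^{2(1-\theta)}},\qquad t\ge\frac{\beta_1G^2}{\epsilon_0}\Big(36(1+\log t)+8\log\frac K\delta\Big).$$

*Then $F(w_K)-F_*\le\epsilon$ with probability at least $1-\delta$.*

**Remark.** Theorem 2 of Xu, Lin and Yang requires $\delta<1/e$, $t\ge3$ and

$$t\ge\frac{136\beta_1G^2}{\epsilon_0}\Big(1+\log t+\log\frac{4K\log t}{\delta}\Big),$$

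and concludes with $2\epsilon$. These requirements imply ours.

*Proof.* It again suffices to prove $(*)$. Keep the notation $a,u,L,Y_\tau,r_\tau$, and write $\beta=\beta_k=\beta_1a/\epsilon_0$. Lemma 1 gives $r_1\le c^2a^2/\epsilon^{2(1-\theta)}\le\beta a/2$.

As in the original analysis, we first bound $v_\tau$. By (5),

$$\|x_{\tau+1}-x_1\|\le\Big|1-\frac2\tau\Big|\,\|x_\tau-x_1\|+\frac{2\beta G}{\tau}.$$

The first term on the right vanishes at $\tau=1$. Induction then gives $\|x_\tau-x_1\|\le2\beta G$, and hence $\|v_\tau\|\le3G$. Consequently,

$$r_{\tau+1}\le r_\tau-\frac{4\beta}{\tau}v_\tau^\top(x_\tau-u)+\frac{36\beta^2G^2}{\tau^2}.$$

Since $2(x_\tau-x_1)^\top(x_\tau-u)=\|x_\tau-x_1\|^2+r_\tau-r_1$, we have $v_\tau^\top(x_\tau-u)\ge Y_\tau+(r_\tau-r_1)/(2\beta)$. Substituting and rearranging,

$$Y_\tau+\frac{r_\tau}{4\beta}\le\frac{(\tau-1)r_\tau-\tau r_{\tau+1}}{4\beta}+\frac{r_1}{2\beta}+\frac{9\beta G^2}{\tau}.$$

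The left side is the summand of Lemma 2 for $s=1/(2\beta G^2)$, and the first term on the right telescopes to a nonpositive number. So, with probability at least $1-e^{-L}$,

$$\Delta(w_k)\le\frac{r_1}{2\beta}+\frac{\beta G^2\big(9(1+\log t)+2L\big)}{t}\le\frac a4+\frac a4=\frac a2.\qquad ∎$$

## 5. Conclusion

For a convex objective satisfying the LGC, a gap bound $a\ge\epsilon$ places a minimizer within distance $ca/\epsilon^{1-\theta}$. Neither ASSG method starts a stage with a gap bound below $\epsilon$. With bounded stochastic subgradients, both can therefore be analyzed against an exact minimizer, using one telescoping sum and one exponential moment per stage.

## Appendix. The $\log K$ in the Iteration Count

This example is not used in the proofs. It shows that the condition on $t$ in Theorem 1 cannot be made independent of $K$, even for accuracy $2\epsilon$.

Let $\mathcal K=[0,\infty)$ and $f(w;\xi)=\xi w$, with $\xi$ uniform on $\{-1,3\}$. Then $F(w)=w$, $G=3$ and $c=\theta=1$. Take $w_0=\epsilon_0=1$ and $\epsilon=2^{-K}$ with $K\ge2$. Let $D_1\ge1$ and $t\ge9G^2D_1^2=81D_1^2$.

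Call a stage *bad* if all its samples equal $-1$. In a bad stage, $x_\tau=w_{k-1}+\min\{(\tau-1)\eta_k,D_k\}$. Since $D_k/\eta_k=27D_1$,

$$\sum_{j\ge0}(D_k-j\eta_k)_+\le D_k+\frac{D_k^2}{2\eta_k}\le\frac{tD_k}{4},$$

and so $w_k\ge w_{k-1}+\frac34D_k$.

If stages $k$ and $k+1\le K$ are both bad, then $w_{k+1}\ge\frac98D_k$. The later radii sum to less than $\frac12D_k$, and $D_k\ge4\epsilon$. Hence $F(w_K)>\frac58D_k>2\epsilon$.

Considering disjoint pairs of stages, the probability of a $2\epsilon$-optimal output is at most $(1-4^{-t})^{\lfloor K/2\rfloor}$. Success with probability $1/2$ therefore requires $t\ge\log_4\lfloor K/2\rfloor$.
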